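# Equivalence Testing with Subcube Queries Has Exponent 3/4: Locating Hidden Triggers via Occupancy Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Two black-box generators of $n$-bit strings can look alike under almost every conditioning and still have very different output laws. We ask how many subcube conditional samples are needed to decide whether two unknown distributions on $\{0,1\}^n$ are equal or $\varepsilon$-far in total variation. Adar, Fischer and Levi gave a tester with $\tilde O(n/\varepsilon^2)$ queries and asked whether a sublinear number suffices. The known lower bound, which comes from product distributions, is $\Omega(n^{3/4}/\varepsilon+\sqrt n/\varepsilon^2)$. We give a tester with $O(n^{3/4}\varepsilon^{-2}\log^5(n/\varepsilon))$ queries for arbitrary distributions. For every sufficiently small fixed $\varepsilon$, the complexity is therefore $\tilde\Theta(n^{3/4})$. The proof treats each step of a process that reveals a sample as a possible hidden trigger. A discrepancy can be masked at such a step only if the vector of conditional marginals is about to move or has just lost variance. Both kinds of change are limited and can be observed cheaply.

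## 1 Introduction

A generator that supports infilling lets its user fix any set of output coordinates and sample the rest. An auditor with this access may want to know whether a deployed generator has the same law as a trusted one. This is *equivalence testing with subcube conditioning*. Ordinary samples are needed in exponential number, whereas conditioning brings the cost down to $\tilde O(n/\varepsilon^2)$ [1]. Adar, Fischer and Levi left open whether one can go below linear cost, even for bits and fixed $\varepsilon$. This paper determines the correct power of $n$.

Our starting point is the study of policy auditing by Shihab, Akter and Sharma [17]. They show that a deviation hidden at one of $M$ triggers, with per-sample signal $\beta$, costs $\Omega(M/\beta)$ samples when each query sees only one trigger. They also propose counting the possible hiding places in the geometry of occupancy measures. The linear tester of [1] pays this hidden-trigger price, with one candidate trigger per coordinate. We cut the number of candidates that need individual attention to $\tilde O(n^{3/4})$.

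The central fact is that hiding a discrepancy requires a change in occupancy. Reveal a sample one coordinate at a time, and call the vector of conditional marginals its occupancy vector. A single query shows all unrevealed coordinates, so a discrepancy normally leaves a signature that can be tested in aggregate. Strong correlations can mask that signature, but they force the occupancy vector to move during the next $\sqrt n$ steps. Nearly constant coordinates can also carry a discrepancy unnoticed, so we postpone them and watch for coordinates that become nearly constant unexpectedly. This argument loosely resembles the viewpoint of [17] and does not rely on its theorems.

The paper proceeds as follows. We give a two-sample test for occupancy vectors with correlated coordinates (Section 4). We construct a revealing process that handles coordinates in decreasing order of variance (Section 5). We show that each part of the information it exposes can be detected with $\tilde O(n^{3/4})$ queries (Section 6). Together these give the tester (Theorem 15), which matches the product-distribution lower bound in its dependence on $n$.

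## 2 Related Work

Conditional sampling was introduced by Chakraborty, Fischer, Goldhirsh and Matsliah [8] and by Canonne, Ron and Servedio [7]. Bhattacharyya and Chakraborty [3] studied subcube conditioning and tested equivalence with $\tilde O(n^2/\varepsilon^2)$ queries. The $\tilde O(n/\varepsilon^2)$ bound of [1] is, to our knowledge, the best published one. It conditions only on prefixes. Prefixes are intervals, so any such tester needs $\Omega(n/\log n)$ queries [7].

Other results assume a known or structured distribution. Canonne, Chen, Kamath, Levi and Waingarten [5] test uniformity with $\tilde O(\sqrt n/\varepsilon^2)$ queries by testing means under random restrictions, and Chen and Marcussen [10] extend this to hypergrids. Blanca, Chen, Štefankovič and Vigoda [4] study identity to a known reference. For two unknown *product* distributions, Canonne, Diakonikolas, Kane and Stewart [6] show that $\Theta(n^{3/4}/\varepsilon+\sqrt n/\varepsilon^2)$ ordinary samples are necessary and sufficient. We assume nothing about either distribution.

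Several of our tools are standard. The local statistic adapts the normalization and flattening ideas of [9, 11], and the separate treatment of low-variance coordinates follows [6]. Bounding correlations by the quadratic variation of conditional means is the pinning lemma [15, 16], used for parallel sampling in [2]. Lemma 11 is a linear-estimation argument of the kind used in [12]. We also use Levin's work-balancing method [14] and a form of Lenglart's inequality [13].

## 3 Problem Formulation

A *restriction* $\rho$ fixes some coordinates of $\{0,1\}^n$. A subcube query to $p$ returns an independent sample from the conditional law $p|\rho$. If $p(\rho)=0$, the oracle reports an error. In that case we substitute a uniform point of the subcube and define $p|\rho$ accordingly.

**Definition 1 (Equivalence tester).** An $\varepsilon$-tester makes subcube queries to unknown $p$ and $q$. With probability at least $2/3$, it accepts if $p=q$ and rejects if $\mathrm{TV}(p,q)\ge\varepsilon$.

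By adding constant coordinates, we may assume that $n=k^4$ for a power of two $k\ge2$. Put
$$N=k^3=n^{3/4},\qquad \Lambda=\lceil C_0\log(n/\varepsilon)\rceil .$$
A quantity is *negligible* if it is at most $(n\Lambda/\varepsilon)^{O(1)}e^{-\Omega(\Lambda)}$. The constant $C_0$ is chosen last, so that negligible terms are much smaller than $(\varepsilon/n)^{10}$. The letters $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $0/0=0$.

**Definition 2 (Occupancy vectors).** At a restriction $\rho$, let $P,Q\in[0,1]^n$ be the means of $p|\rho$ and $q|\rho$, and let $\Sigma^p,\Sigma^q$ be their covariance matrices. Define
$$\Delta=P-Q,\qquad u_i=P_i(1-P_i),\qquad v_i=P_i(1-Q_i)+Q_i(1-P_i),\qquad \chi=\max_i\frac{\Delta_i^2}{v_i}.$$

Thus $v_i$ is the probability that independent samples from the two laws disagree at $i$. We have $|\Delta_i|\le v_i$ and $\Sigma^p_{ii}+\Sigma^q_{ii}\le v_i$. In particular, $\chi\le1$.

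Detection probabilities are capped at one, so we need two facts about truncated sums.

**Lemma 3 (Truncated sums).** Let $(\mathcal F_t)$ be a filtration with finitely many indices.

(a) Let $y_t\ge0$ be $\mathcal F_t$-measurable and put $Y=1\wedge\sum_t y_t$. If events $A_t$ satisfy $\Pr(A_t\mid\mathcal F_t)\ge\kappa$ whenever $y_t>0$, then $\mathbb E[1\wedge\sum_ty_t\mathbf 1_{A_t}]\ge\kappa\,\mathbb EY$. If $\xi\ge0$ satisfies $\mathbb E[\xi\mid\mathcal F_t]\ge\kappa$ whenever $y_t>0$, then $\mathbb E[\xi Y]\ge\kappa\,\mathbb EY$.

(b) For nonnegative $G_t$, we have $\mathbb E[1\wedge\sum_tG_t]\le2\,\mathbb E[1\wedge\sum_t\mathbb E(G_t\mid\mathcal F_t)]$.

*Proof.* For (a), let $\tilde y_t$ be the increments of the partial sums truncated at one. They are $\mathcal F_t$-measurable, lie in $[0,y_t]$, and sum to $Y$. Both claims follow by conditioning each term on $\mathcal F_t$.

For (b), put $b_t=\mathbb E(G_t\mid\mathcal F_t)$, and let $\sigma$ be the first $t$ with $\sum_{s\le t}b_s>1$. The event $\{t<\sigma\}$ is $\mathcal F_t$-measurable. The left side is therefore at most $\Pr(\sigma<\infty)+\mathbb E\sum_{t<\sigma}b_t$, and each of these terms is at most $\mathbb E[1\wedge\sum_tb_t]$. ∎

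## 4 Local Occupancy Tests

A *site* consists of a restriction $\rho$, a working set $W\subseteq[n]$, and a power of two $\lambda\le1$. The local test compares the two occupancy vectors on $W$ as a whole and on each coordinate separately.

**Definition 4 (Local test).** Given a site and a power of two $M\ge1$, put $m=\min(M,1/\lambda)$. One trial draws $m+2M$ independent pairs $(x,y)$ from $(p|\rho)\otimes(q|\rho)$.

Let $b_i$ count the disagreements at coordinate $i$ among the first $m$ pairs, and set $w_i=m/(1+b_i)$. Let $\hat\Delta$ and $\hat\Delta'$ be the averages of $x-y$ over the two remaining groups of $M$ pairs. For $U=W$ and for every singleton $U$, compute
$$Z_U=\sum_{i\in U}w_i\hat\Delta_i\hat\Delta_i'.$$
The test runs $\Lambda$ trials and rejects if some $Z_U$ is positive in more than two thirds of them.

Its power depends on a signal $S$ and two noise terms. With $\omega_i=1/(v_i+1/m)$, define
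$$S=\sum_{i\in U}\omega_i\Delta_i^2,\qquad F_p^2=\sum_{i,j\in U}\omega_i\omega_j(\Sigma^p_{ij})^2,$$
and define $F_q$ in the same way.

**Lemma 5 (Power of the local test).** If $p|\rho=q|\rho$, the test rejects with negligible probability. It rejects with probability at least $1/2$ if some tested $U$ has $S>0$ and
$$MS\ge10^5(F_p+F_q).\tag{1}$$
In particular, $M\ge10^5/\chi$ suffices.

*Proof.* If the laws agree, $\hat\Delta$ is symmetric and independent of $(w,\hat\Delta')$. Hence $\Pr(Z_U>0)\le1/2$, and Hoeffding's inequality gives the first claim.

Assume (1), and put $S_w=\sum_{i\in U}w_i\Delta_i^2$. Cauchy–Schwarz gives $S^2\le S_w\sum_{i\in U}\omega_i^2\Delta_i^2/w_i$. Since $\mathbb E[1/w_i]=1/\omega_i$, the last sum has mean $S$. Thus $S_w\ge S/20$ with probability at least $0.95$.

The binomial variable $b_i$ satisfies $\mathbb E[1/((b_i+1)(b_i+2))]\le(mv_i)^{-2}$. Therefore
$$\mathbb Ew_i^2\le\min(m^2,2/v_i^2)\le8\omega_i^2,\qquad \mathbb E[w_iw_j]\le8\omega_i\omega_j.$$
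Let $\Gamma_{ij}=\sqrt{w_iw_j}\,(\Sigma^p_{ij}+\Sigma^q_{ij})$ for $i,j\in U$. Then $\mathbb E\|\Gamma\|_F\le3(F_p+F_q)$, so $\|\Gamma\|_F\le60(F_p+F_q)$ with probability at least $0.95$.

Given $w$, the statistic $Z_U$ is the inner product of two independent vectors with mean $(\sqrt{w_i}\Delta_i)_{i\in U}$ and covariance $\Gamma/M$. Its mean is $S_w$, and its variance is at most
$$2S_w\|\Gamma\|_F/M+\|\Gamma\|_F^2/M^2.$$
On the two events above, Chebyshev's inequality gives $\Pr(Z_U\le0\mid w)\le0.1$. Hence $\Pr(Z_U>0)\ge0.8$, and repetition proves the claim.

For $U=\{i\}$, we have $S=\omega_i\Delta_i^2$ and $F_p+F_q\le\omega_iv_i$. This gives the last statement. ∎

Say that a site is *detectable at cost* $\mu\ge1$ if the test rejects with probability at least $1/2$ for the power of two $M\in[\mu,2\mu)$. These costs are unknown to the tester, so it tries all scales.

**Definition 6 (Weighted audit).** Given sites $t$ with weights $a_t\ge0$, do the following independently for every $t$ and every $M\in\{1,2,4,\dots,2^\Lambda\}$: run the local test with probability $1\wedge(a_t/M)$. Reject if any test rejects.

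**Lemma 7 (Audit guarantee).** The audit makes $O(\Lambda^2\sum_ta_t)$ queries in expectation. Suppose the total weight is polynomial in $n\Lambda$, and the sites of some subfamily are detectable at costs $\mu_t$. Up to a negligible error, the audit then rejects with probability at least $\frac18(1\wedge\sum_ta_t/\mu_t)$, where the sum is over that subfamily.

*Proof.* Each test makes $O(M\Lambda)$ queries, which gives the cost. Sites with $\mu_t>2^\Lambda$ contribute negligibly to the sum. Each other site causes rejection, independently, with probability at least $\frac14(1\wedge a_t/\mu_t)$. Now use $1-e^{-x}\ge\frac12(1\wedge x)$. ∎

## 5 A Variance-Ordered Revealing Process

The sites come from the following process. Choose a label $B\in\{p,q\}$ uniformly and draw $X$ from that distribution. Start with the empty restriction. A *step* with working set $W$ draws a uniform $i\in[n]$ and, if $i\in W$, fixes coordinate $i$ to $X_i$. Steps make no queries.

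**Definition 8 (Revealing process).** The process has $J=2\Lambda$ stages, each with two parts.

1. **Calibration.** Draw $z\sim p|\rho$ at the current restriction. Take $N\Lambda$ steps with $W=[n]$, and let $g$ count those whose index satisfies $X_i\ne z_i$. Let $\lambda\ge1/N$ be the least power of two for which
$$V:=128\,n\lambda\ \ge\ 2kg/\Lambda .$$
Put $R=\min(k,N\lambda)$.

2. **Sweep.** Run $2R$ *epochs* of $n/R$ steps each. At the start and end of every epoch, use $O(\Lambda/\lambda)$ samples from $p|\rho$ to compute estimates $\hat u_i$ of all the $u_i$. The epoch's working set is $W=\{i:\hat u_i\ge\lambda\}$, using the estimates at its start, except that $W=[n]$ when $\lambda=1/N$. Its *drop count* $d$ is the number of $i\in W$ with $\hat u_i<\lambda/2$ at its end.

We take $\hat u_i$ to be half the disagreement frequency in independent pairs of samples. By Chernoff's bound, except with negligible probability all estimates satisfy
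$$|\hat u_i-u_i|\le\max(u_i,\lambda)/20.\tag{2}$$
Every step defines a site, namely the restriction just before it together with its $W$ and $\lambda$. For calibration sites we use $\lambda=1$. Note that $V\ge128k$.

Let $\mathcal F_t$ be the history before step $t$. It includes the auxiliary samples, but neither $B$ nor the unrevealed bits of $X$. The auxiliary samples depend only on the current restriction $\rho_t$. Hence, given $\mathcal F_t$, the pair $(B,X)$ has its prior law conditioned on $\rho_t$, and
$$\beta_t:=\Pr(B=p\mid\mathcal F_t)=\frac{p(\rho_t)}{p(\rho_t)+q(\rho_t)}.$$
Write $\Pr_p$ and $\Pr_q$ for the law of the process given its label. Under $\Pr_p$, the vector $P_t$ is a martingale and each $u_i$ is a nonnegative supermartingale. Under $\Pr_q$, the vector $Q_t$ is a martingale.

A history is *balanced* if $\beta_t\in[1/3,2/3]$. On balanced histories,
$$\Pr\le\tfrac32\Pr\nolimits_p\qquad\text{and}\qquad\Pr\le\tfrac32\Pr\nolimits_q.\tag{3}$$

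A restriction in a sweep is *tame* if both conditional laws give mass at most $n^{-2}$ to $\{x:\|x-z\|_1>V\}$. A law is *concentrated* if it gives this set mass at most $1/n$. A concentrated law has $\mathbb E\|x-z\|_1\le2V$, so its coordinate variances also sum to at most $2V$.

Let $\tau$ be the first time that is unbalanced or is an untame sweep step. If there is no such time, let $\tau$ be the end of the process. This stopping time is used only in the analysis. Finally, for a sweep step define
$$e^p_t=\sum_{j\in W}\frac{\|\Sigma^p_{\cdot j}\|^2}{\Sigma^p_{jj}}=n\,\mathbb E_p\big[\|P_{t+1}-P_t\|^2\mid\mathcal F_t\big].$$
Define $e^q_t$ likewise, and put $e_t=e^p_t+e^q_t$.

**Lemma 9 (Bounds for the process).**

(a) Except with negligible probability, either $\beta_\tau\notin[1/3,2/3]$ or $\rho_\tau$ fixes every coordinate. If $p=q$, then except with negligible probability every restriction of every sweep, including its last, is tame.

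(b) If $p=q$, the drop counts of a stage have expected sum $O(n)$.

(c) Summing over sweep steps, $\mathbb E\sum_{t<\tau}e_t/(nV)\le6J$.

*Proof.* (a) Put $\delta=\|X-z\|_1$. Given $X$ and $z$, the count $g$ is binomial with mean $\Lambda\delta/k$. The event $\delta>V$ requires $\delta>k$ and $g<\Lambda\delta/(2k)$, so it has probability at most $e^{-\Lambda/8}$ under either label.

Under $\Pr_p$, the mass that $p|\rho_t$ gives to $\{\|x-z\|_1>V\}$ is the martingale $\Pr_p(\delta>V\mid\mathcal F_t)$. By Doob's inequality, it exceeds $n^{-2}$ during the sweep with negligible probability. The same holds for $q$. This proves the claim for $p=q$. By (3), it also shows that stopping at a balanced, untame step has negligible probability.

By (3), it remains to show that all coordinates are revealed under $\Pr_p$, except with negligible probability. Put $\Phi=\sum_iu_i$. In an epoch, index $i$ is drawn with probability $\vartheta=1-(1-1/n)^{n/R}$, independently of $X$. Conditioning on the indices drawn gives
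$$\mathbb E_p[u_i^{\rm end}\mid\text{start of epoch}]\le(1-\vartheta)u_i+\vartheta u_i\mathbf 1\{i\notin W\}.$$
Under (2), $i\notin W$ implies $\lambda>1/N$ and $u_i\le2\lambda$. Also $(1-\vartheta)^{2R}\le e^{-2}$. Over a whole stage, up to a negligible error,
$$\mathbb E_p\Phi^{\rm end}\le e^{-2}\,\mathbb E_p\Phi^{\rm start}+\mathbb E_p\big[2n\lambda\mathbf 1\{\lambda>1/N\}\big].$$
When $\lambda>1/N$, minimality gives $n\lambda<kg/(32\Lambda)$. Moreover $\mathbb E_p[kg/\Lambda]=\mathbb E_p\delta=2\,\mathbb E_p\Phi^{\rm start}$. The last term in the display is thus at most $\mathbb E_p\Phi^{\rm start}/8$, and each stage at least halves $\mathbb E_p\Phi$, up to a negligible error.

After $\Lambda$ stages, $\mathbb E_p\Phi$ is negligible. Except with negligible probability, every later stage then has $z=X$, hence $\lambda=1/N$ and $W=[n]$. These sweeps draw $2n\Lambda$ indices and miss some coordinate with probability at most $ne^{-2\Lambda}$.

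(b) If $\lambda=1/N$, there are two epochs and the sum is at most $2n$. Otherwise, under (2), a drop takes $u_i$ from at least $0.9\lambda$ to at most $0.55\lambda$. From there, a nonnegative supermartingale returns to $0.9\lambda$ with probability less than $2/3$. Each coordinate therefore makes at most three such passages in expectation. Failures of (2) contribute negligibly.

(c) Condition on a tame start of a sweep. Martingale increments are orthogonal, so $\mathbb E_p\sum_te^p_t/n$ is at most the total coordinate variance at that start, which is at most $2V$. The same holds for $q$. Apply (3) and sum over the $J$ stages. ∎

### 5.1 Accounting for the distance

In a sweep step, call $i\in W$ *stale* if $v_i<\lambda/8$, and let $\mathcal S_t$ be the set of stale coordinates. In calibration, let $\mathcal S_t=\emptyset$. A sweep is *dense* if $\lambda\ge k^{-2}$, in which case $R=k$. Otherwise it is *sparse*, and $R=N\lambda$. Define
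$$h_t=\frac1n\sum_{i\in W\setminus\mathcal S_t}\frac{\Delta_i^2}{v_i},\qquad
h_t'=\frac{\mathbf 1\{\text{dense}\}}n\sum_{i\in\mathcal S_t}\frac{\Delta_i^2}{v_i},\qquad
\ell_t=\frac{\mathbf 1\{\text{sparse}\}}n\sum_{i\in\mathcal S_t}|\Delta_i|.$$
Put $\gamma=\varepsilon/(100J)$. Let $\ell_t'=\ell_t$ for sweep steps with $n\ell_t\ge\gamma(1+e_t/V)$, and let $\ell_t'=0$ otherwise.

**Lemma 10 (The process exposes the distance).** If $\mathrm{TV}(p,q)\ge\varepsilon$, then
$$\eta:=\mathbb E\Big[1\wedge\sum_{t<\tau}(h_t+h_t'+\gamma\ell_t')\Big]\ \ge\ c\,\varepsilon^2/J.$$

*Proof.* Suppose the posterior is $\beta$ and coordinate $i$ is revealed. The bit equals one with probability $r=\beta P_i+(1-\beta)Q_i$, and $r(1-r)\ge\beta(1-\beta)v_i$. By Bayes' rule, the increment of the posterior has mean zero. Its first absolute moment and second moment are
$$2\beta(1-\beta)|\Delta_i|\le\frac{|\Delta_i|}2\qquad\text{and}\qquad\frac{\beta^2(1-\beta)^2\Delta_i^2}{r(1-r)}\le\frac{\Delta_i^2}{4v_i}.$$
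There are $2nJ$ sweep steps, so Lemma 9(c) gives $\mathbb E\sum_{t<\tau}(\ell_t-\ell_t')\le8\gamma J$.

Let $\sigma$ be the first $t$ at which the partial sum in the statement, including term $t$, exceeds one. Then $\Pr(\sigma<\infty)\le\eta$. Split $\beta_{\tau\wedge\sigma}-\frac12$ into two martingales, according to whether or not the drawn index is stale in a sparse sweep. Bound the stale part by first moments and the other part by second moments. This gives
$$\mathbb E\big|\beta_{\tau\wedge\sigma}-\tfrac12\big|\le\tfrac12\big(\sqrt\eta+\eta/\gamma+8\gamma J\big).$$

Now $\mathrm{TV}(p,q)=\mathbb E|2\Pr(B=p\mid X)-1|$. The quantity inside this expectation is at most one. In both alternatives of Lemma 9(a), it is also at most $6|\beta_\tau-\frac12|$. Hence, up to a negligible error,
$$\varepsilon\le\eta+3\sqrt\eta+3\eta/\gamma+24\gamma J.$$
The last term equals $0.24\,\varepsilon$, so $\eta\ge c\min(\varepsilon^2,\varepsilon\gamma)$. ∎

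## 6 Hidden Triggers and Occupancy Motion

Every site with $\chi>0$ is detectable at cost $O(1/\chi)$, and $\chi\ge h_t$. Giving every step unit weight would therefore detect the terms $h_t$, but at total cost $\tilde O(n)$. We show that weight $1/k$ suffices unless the occupancy vectors are about to move or are already far apart.

For a sweep site, let $D^p=\mathbb E\|P'-P\|^2$. Here $P'$ is the occupancy vector after $k^2$ further steps with the same $W$, run on a sample from $p|\rho$. Define $D^q$ likewise.

**Lemma 11 (Noise forces motion).** For $U=W$ and every $m\ge1$,
$$F_p^2\le m\,e^p\qquad\text{and}\qquad F_p^2\le m\,D^p\,(F_p+k^2).$$
The same bounds hold for $q$.

*Proof.* Write $\Sigma=\Sigma^p$ and $\Omega=\mathrm{diag}(\omega_j\mathbf 1\{j\in W\})$, and put
$$A=\mathrm{tr}(\Sigma\Omega\Sigma)=\sum_{j\in W}\omega_j\|\Sigma_{\cdot j}\|^2.$$
Since $\omega_i\le m$, we have $F_p^2\le mA$. Since $\omega_j\Sigma_{jj}\le1$, we have $A\le e^p$. This proves the first bound.

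Let $j_1,\dots,j_{k^2}$ be the indices drawn, and define
$$T=\frac n{k^2}\sum_{l=1}^{k^2}\Omega_{j_lj_l}(X_{j_l}-P_{j_l})\,\Sigma_{\cdot j_l}.$$
This vector depends only on revealed data, and $\mathbb E[T\mid X]=\Sigma\Omega(X-P)$. Hence
$$\mathbb E\langle T,P'-P\rangle=\mathbb E\langle T,X-P\rangle=A.$$
Given $X$, the summands of $T$ are independent. Therefore
$$\mathbb E\|T\|^2\le\mathrm{tr}(\Sigma\Omega\Sigma\Omega\Sigma)+\frac n{k^2}\sum_{j\in W}\omega_j^2\Sigma_{jj}\|\Sigma_{\cdot j}\|^2\le(F_p+k^2)A,$$
where we used $\|\Omega^{1/2}\Sigma\Omega^{1/2}\|_{\rm op}\le F_p$. Cauchy–Schwarz now gives $A\le D^p(F_p+k^2)$, which proves the second bound. ∎

Call a sweep step *quiet* if $D^p+D^q+\|\Delta\|^2<V/k$, and *loud* otherwise.

**Lemma 12 (Quiet steps).** A quiet step $t<\tau$ with $h_t>0$ is detectable at cost $C/(kh_t)$.

*Proof.* Put $s=nh_t$. Tameness gives $s\le\sum_iv_i\le4V$. Quietness gives $s\le8\|\Delta\|^2/\lambda\le1024N$. The stated cost equals $CN/s$, so it is at least one for large $C$.

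Take $M\ge CN/s$ and $U=W$. Whether $m=M$ or $m=1/\lambda$, we have $mV\ge N=k^3$. Solving the quadratic inequality of Lemma 11 with $D^p\le V/k$ gives
$$F_p\le mV/k+\sqrt{mVk}\le2mV/k,$$
and the same bound holds for $F_q$.

A coordinate of $W$ that is not stale satisfies $\omega_iv_i\ge m\lambda/9$, because $m\lambda\le1$. Hence $S\ge sm\lambda/9$, and
$$MS\ge\frac{CNm\lambda}9=\frac C{1152}\cdot\frac{mV}k.$$
For large $C$, this implies (1). ∎

### 6.1 Stale coordinates

A large stale set makes a step harder to test. It also tends to produce a large drop count, which the tester observes.

Cut every epoch into *windows* of $k^2$ steps. The *main audit* is the weighted audit of all steps of the process. Calibration steps have weight one. A sweep step in an epoch with drop count $d$ has weight
$$a_t=\frac1k\Big(1+\frac{Rd}n\Big)+\mathbf 1\{t\text{ lies in the last window of its epoch}\}.\tag{4}$$

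**Lemma 13 (Stale signal is detected).** Up to a negligible error, the main audit rejects with probability at least
$$c\,\mathbb E\Big[1\wedge\sum_{t<\tau}(h_t'+\gamma\ell_t')\Big].$$

*Proof.* Fix a sweep step $t<\tau$, and put $n'=|\mathcal S_t|$. Let $A_t$ be the event that its epoch has $d\ge n'/4$.

A stale coordinate has $u_i<\lambda/8$. Under $\Pr_p$, it therefore ends the epoch with $u_i\le\lambda/4$ with conditional probability at least $1/2$. Consequently, with probability at least $1/3$, at least $n'/4$ stale coordinates do so. Under (2), all of these count as drops. Since $\beta_t\ge1/3$, we get $\Pr(A_t\mid\mathcal F_t)\ge1/10$.

By Lemmas 3(a) and 7, it is enough to show that on $A_t$ the step is detectable at a cost $\mu_t$ with $a_t/\mu_t\ge c(h_t'+\gamma\ell_t')$, whenever the right side is positive.

In a dense sweep, $R=k$, so $a_t\ge n'/(4n)$. Also $h_t'\le n'\chi/n$. The cost $10^5/\chi$ therefore suffices.

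In a sparse sweep with $\ell_t'>0$, put $L=n\ell_t$ and $\nu=1+n'\lambda/k$. Since $R=N\lambda$, we have $a_t\ge\nu/(4k)$. Take
$$\mu_t=\frac{C\nu N}{\gamma L}.$$
This is at least one because $L\le n\lambda<k^2$, and it satisfies $a_t/\mu_t\ge\gamma\ell_t/(4C)$.

It remains to check (1) for $M\ge\mu_t$ and $U=W$. Put $\psi=\lambda mL/\gamma$. If $m=1/\lambda$, then $\psi\ge1$ because $L\ge\gamma$. If $m=M$, then $\psi\ge C\lambda N\ge1$.

Stale coordinates have $v_i+1/m\le2/m$, so Cauchy–Schwarz gives $S\ge L^2m/(2n')$. Using $\nu N\ge n'\lambda k^2$, we obtain
$$MS\ge Ck^2\psi/2.$$
On the other hand, $\ell'_t>0$ implies $e_t\le VL/\gamma$. Lemma 11 then gives
$$F_p+F_q\le\sqrt{2me_t}\le16k^2\sqrt\psi.$$
Since $\psi\ge1$, condition (1) holds for large $C$. ∎

### 6.2 Locating loud steps

Loud steps are the remaining hiding places. Loudness concerns expected motion, and that motion may occur only on rare continuations. We therefore replay each window several times, spending fewer samples when looking for larger displacements.

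For each window that is not the last of its epoch, let $a$ be its first step. For $j=0,\dots,\log_2(128k)$, put $\theta_j=2^jV/(32k)$. For each label $r\in\{p,q\}$, run $2^j$ independent copies of the following *probe*.

1. Draw a fresh point from $r|\rho_a$. Run $2k^2$ steps on it with the epoch's working set, reaching a restriction $\rho^+$.
2. Let $D$ be the squared distance between the mean of $r|\rho^+$ and $P_a$. Estimate it by the squared distance between two empirical means, each from $\lceil1000V/\theta_j\rceil$ samples. Take the median of $\Lambda$ such estimates.
3. If the median is at least $\theta_j/2$, raise an *alarm* and audit the first $k^2$ replayed steps with unit weights.

Suppose $r|\rho^+$ and $p|\rho_a$ are concentrated. Then $D\le4V$. The estimated difference of means has expected squared error at most $\theta_j/250$, so its error has norm at most $\sqrt{\theta_j}/5$ with probability at least $0.9$. Except with negligible probability, an alarm is therefore raised if $D\ge\theta_j$ and is not raised if $D\le\theta_j/4$.

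**Lemma 14 (Probes).**

(a) If $p=q$, the expected number of alarms in a stage is $O(k\Lambda)$.

(b) Let $\mathcal L$ be the set of loud steps $t<\tau$ outside the last windows of epochs. Up to a negligible error, some probe rejects with probability at least $c\,\mathbb E[1\wedge\sum_{t\in\mathcal L}h_t]$.

*Proof.* Given $\mathcal F_a$ and $B=r$, the next $2k^2$ steps of the process lie in one epoch. They thus have the same law as a replay with label $r$. We use this in both parts.

(a) Condition on a tame start of the sweep. Each step lies in at most two of the double windows, so orthogonality of increments gives $\sum_{\rm windows}\mathbb ED\le4V$. By Lemma 9(a), concentration fails with negligible probability. Up to a negligible error, Markov's inequality bounds the expected number of alarms at scale $j$ by
$$2\cdot2^j\cdot\frac{4V}{\theta_j/4}=O(k).$$
There are $O(\Lambda)$ scales.

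(b) Fix a probed window $I$ starting at $a$. On the process's own continuation, define $\rho^+$ and $D$ as above with $r=B$. Put
$$G_I=1\wedge\sum_{t\in I\cap\mathcal L}h_t,\qquad
\xi=\mathbf 1\{B|\rho^+\text{ is concentrated}\}\sum_j2^j\mathbf 1\{D\ge\theta_j\}.$$

Let $t\in I\cap\mathcal L$. At least $k^2$ steps remain before $\rho^+$. The martingale property gives
$$\mathbb E_p[D\mid\mathcal F_t]\ge D^p+\|P_t-P_a\|^2,\qquad
\mathbb E_q[D\mid\mathcal F_t]\ge D^q+\|Q_t-P_a\|^2.$$
The right sides sum to at least $D^p+D^q+\|\Delta\|^2/2\ge V/(2k)$. Since the history is balanced, $\mathbb E[D\mid\mathcal F_t]\ge V/(6k)$.

By tameness and Markov's inequality, $B|\rho^+$ fails to be concentrated with conditional probability at most $1/n$. As $D\le n$, this event contributes at most $1\le V/(128k)$ to the expectation. Off this event, $D\le4V$, and hence $\xi\ge(16k/V)(D-\theta_0)$. It follows that
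$$\mathbb E[\xi\mid\mathcal F_t]\ge16\Big(\frac16-\frac1{128}-\frac1{32}\Big)\ge1.$$
Lemma 3(a), applied conditionally on $\mathcal F_a$, now gives
$$\mathbb E[\xi G_I\mid\mathcal F_a]\ge\mathbb E[G_I\mid\mathcal F_a].\tag{5}$$

Since $\chi\ge h_t$, Lemmas 5 and 7 show that a replay which raises an alarm rejects with probability at least $cG_I$, up to a negligible error. Here $G_I$ is evaluated on that replay. The process's own continuation is a mixture of the two replay laws, and both labels are probed. By (5), the rejection probabilities of all probes of $I$ therefore sum to at least $c\,\mathbb E[G_I\mid\mathcal F_a]$.

Given the process, all probes are independent. Up to a negligible error, some probe thus rejects with probability at least
$$c\,\mathbb E\Big[1\wedge\sum_I\mathbb E(G_I\mid\mathcal F_{a(I)})\Big].$$
Apply Lemma 3(b), and note that $1\wedge\sum_IG_I=1\wedge\sum_{t\in\mathcal L}h_t$. ∎

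## 7 The Query Complexity of Equivalence Testing

A *round* runs the revealing process, the main audit and all the probes. It rejects if any local test rejects.

**Theorem 15 (Equivalence testing).** For every $n\ge2$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-tester for equivalence of two arbitrary distributions on $\{0,1\}^n$ that makes
$$O\!\left(\frac{n^{3/4}}{\varepsilon^2}\log^5\frac n\varepsilon\right)$$
subcube queries.

*Proof.* First suppose $\mathrm{TV}(p,q)\ge\varepsilon$. Split the sum in Lemma 10 into
$$Y_1=\sum_{t<\tau,\ t\notin\mathcal L}h_t,\qquad Y_2=\sum_{t<\tau}(h_t'+\gamma\ell_t'),\qquad Y_3=\sum_{t\in\mathcal L}h_t.$$
A step contributing to $Y_1$ either has weight at least one, or is quiet and has weight at least $1/k$. Lemma 5 in the first case, and Lemma 12 in the second, give $a_t/\mu_t\ge ch_t$. By Lemma 7, a round rejects with probability at least $c\,\mathbb E[1\wedge Y_1]$, up to a negligible error.

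Lemmas 13 and 14(b) give the same statement for $Y_2$ and $Y_3$. One of the three truncated expectations is at least $\eta/3$. By Lemma 10, a round rejects with probability at least $c\varepsilon^2/\Lambda$. Hence $O(\Lambda/\varepsilon^2)$ independent rounds reject with probability at least $2/3$.

Now suppose $p=q$. By (4) and Lemma 9(b), the expected total weight of one stage in the main audit is
$$N\Lambda+\frac{2n}k+\frac1k\,\mathbb E\sum_{\rm epochs}d+2Rk^2=O(N\Lambda).$$
A stage has $2k^2$ windows, and each scale of probes uses $O(k\Lambda)$ samples per window. The expected query costs of a stage are as follows.

| Component | Expected queries |
|---|---|
| Variance estimates | $O(R\Lambda/\lambda)=O(N\Lambda)$ |
| Main audit | $O(N\Lambda^3)$ |
| Replays and displacement estimates | $O(k^2\cdot k\Lambda^2)=O(N\Lambda^2)$ |
| Audits after alarms, by Lemma 14(a) | $O(k\Lambda\cdot k^2\Lambda^2)=O(N\Lambda^3)$ |

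Over $2\Lambda$ stages and $O(\Lambda/\varepsilon^2)$ rounds, the expected total is $O(N\Lambda^5/\varepsilon^2)$.

The tester stops and rejects if it reaches ten times this bound. When $p=q$, this happens with probability at most $1/10$, and the local tests run before that point reject with negligible total probability. When $p$ and $q$ are far, the cap can only increase the probability of rejection. ∎

The matching lower bound is known. Canonne, Diakonikolas, Kane and Stewart [6] prove that, for all sufficiently small $\varepsilon$, testing equivalence of two unknown product distributions on $\{0,1\}^n$ requires $\Omega(n^{3/4}/\varepsilon+\sqrt n/\varepsilon^2)$ ordinary samples. An arbitrarily small amount of independent bit noise gives these distributions full support. A subcube query can then be simulated by drawing one ordinary sample and overwriting the fixed coordinates. The bound therefore applies to subcube queries, which gives the following.

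**Corollary 16 (Optimal exponent).** For every sufficiently small fixed $\varepsilon>0$, equivalence testing on $\{0,1\}^n$ has subcube query complexity $\tilde\Theta(n^{3/4})$.

The upper bound extends to $\prod_i\Omega_i$ when the oracle can condition on any set $\prod_iA_i$ with $A_i\subseteq\Omega_i$, as in [1]. Encode each symbol in binary. Every binary subcube is then an allowed condition, so $\tilde O(b^{3/4}/\varepsilon^2)$ queries suffice, where $b=\sum_i\lceil\log_2|\Omega_i|\rceil$. This improves the $\tilde O(b/\varepsilon^2)$ bound of [1].

## 8 Discussion

The hidden-trigger bound of [17] rests on the assumption that a query to one location says nothing about the others. A subcube query gives information about many steps at once. At a quiet step, it tests the signals of all working coordinates together. At the ends of a replayed window, it indicates whether the steps in between need inspection. The quadratic variation of the occupancy vector limits the number of these alarms, and so plays the part that occupancy capacity plays in [17].

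The result settles the dependence on $n$ up to logarithmic factors, but it does not settle the dependence on $\varepsilon$. A factor of $\min(1/\varepsilon,n^{1/4})$ remains between Theorem 15 and the lower bound. The completeness guarantee also requires exact equality, since the local test relies on symmetry between the two laws.

## 9 Conclusion

Two arbitrary distributions on $\{0,1\}^n$ can be tested for equivalence with $\tilde O(n^{3/4}/\varepsilon^2)$ subcube queries. This answers the question of Adar, Fischer and Levi for equivalence testing, with the optimal exponent. At fixed accuracy, arbitrary dependence among the coordinates costs only logarithmic factors over the product case.
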